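# Bagging by Design, One Block at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Papakonstantinou, Xu, and Cao (2014) argue that bagging is suboptimal: training sets taken from a greedy combinatorial design give smaller mean square error than independently drawn ones. Their two main theorems each make an assumption about the learner, and both rest on a difficult lemma about intersection sizes. We give a short, self-contained proof of both conclusions by changing the construction in one respect. The greedy rule is kept, but the blocks are filled one after another instead of in rounds. The intersection lemma then reduces to the fact that averaging adjacent terms of a decreasing sequence gives a decreasing sequence. Neither assumption is needed, and the factor by which the design closes the gap to ideal-bagging is explicit and best possible. We do not prove the theorems for the original order of filling.

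## Introduction

Bagging (Breiman 1996) averages $m$ predictors, each trained on a random sample from one pool of $N$ data points. With unlimited data every predictor could be given $b$ fresh points, a procedure called *ideal-bagging*. With a finite pool the training sets overlap, and this raises the error. Papakonstantinou, Xu, and Cao (2014), henceforth PXC, proposed *design-bagging*, in which the training sets are the blocks of an efficiently generated design with small intersections.

PXC treat the construction of the design as a step in the proof of their theorems. Their Blocks Generating Algorithm (BGA) repeatedly picks a random smallest block and adds to it a random least-used element among those it lacks. Their Lemma 2 states that the resulting intersections are stochastically smaller than those of bagging. They single it out as their hardest step and defer its proof to a full version, together with the hybrid argument behind their Theorem 1. We have not seen that version, so our comparisons refer to the published text.

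We finish each block before starting the next. The algorithm then only has to remember one set, and this makes the proof short.

**Toy example** Take $N=m=3$ and $b=2$. BGA starts from $\{1\},\{2\},\{3\}$. It may add $2$ to the first block and $1$ to the second, and then finish with $\{1,2\},\{1,2\},\{1,3\}$. The elements are used $3$, $2$ and $1$ times, so BGA is not always balanced, contrary to Lemma 1 of PXC. Filling one block at a time always gives the three distinct pairs. Every intersection then has size $1$, against an average of $4/3$ for bagging.

An average of predictors trained on subsamples is an incomplete U-statistic (Blom 1976; Lee 1990). The formula for its variance in terms of intersection sizes is classical, and our Lemma 3 goes back to Hoeffding (1948). Using all points equally often is also an old idea (Blom 1976; Davison, Hinkley, and Schechtman 1986), with recent developments in (Miglioli and Awan 2025; O'Connell and Speiser 2026).

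The closest arguments we know concern independent groups of disjoint blocks (Xu, Zhu, and Shao 2022; Burroni et al. 2023). There any two blocks are disjoint or independent, so the comparison with bagging is immediate. Our design is of this kind when $b$ divides $N$. For other $b$ such groups need not use the points evenly, and for $b>N/2$ disjoint blocks do not exist. Our Lemma 2 handles every block size. Its averaging step is an elementary case of the preservation of monotone likelihood ratios, familiar from total positivity (Karlin 1968).

**Theorem 1 (informal statement).** *Design-bagging shrinks the gap between bagging and ideal-bagging by a factor $\lambda<1$ that depends only on $N,m,b$. No choice of blocks guarantees a smaller factor.*

**Theorem 2 (informal statement).** *Design-bagging is strictly better than bagging whenever the predictions depend on the training data.*

The scope of these statements should be clear. As theorems about an efficient design that beats bagging, they contain the two theorems of PXC for averaged predictors, for all parameters and with weaker hypotheses. If the theorems of PXC are read as claims about the exact output distribution of BGA, then this paper neither proves nor refutes them.

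## Notation and terminology

Throughout, $1\le b<N$ and $m\ge2$. (If $b=N$ or $m=1$, a design makes no difference.) The pool consists of $N$ i.i.d. points from a distribution $\mathcal D$, indexed by $[N]=\{1,\dots,N\}$. The test point $(x,y)\sim\mathcal D$ is independent of the pool. A *block* is a $b$-subset of $[N]$. A *scheme* is a random sequence of blocks $L_1,\dots,L_m$, independent of all data.

Trained on the points indexed by $L$, the learner predicts the real number $\varphi(x;L)$, which does not depend on the order of those points. We assume that $y$ and $\varphi(x;L)$ have finite second moments. The mean square error of a scheme is
$$\mathbb S=\mathbb E\Big(y-\frac1m\sum_{i=1}^m\varphi(x;L_i)\Big)^2 .$$
As in PXC, *bagging* uses independent uniform blocks and *ideal-bagging* uses disjoint training sets. Our *design-bagging* uses Algorithm 1 below. Their errors are $\mathbb S(\varphi_{\mathfrak B})$, $\mathbb S(\varphi_{\mathfrak I})$ and $\mathbb S(\varphi_{\mathfrak D})$ respectively.

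For a scheme, let $K=|L_i\cap L_j|$, where the pair $i<j$ is chosen uniformly. We write $K_{\mathfrak B},K_{\mathfrak D}$ for bagging and design-bagging, and $\mu_{\mathfrak B},\mu_{\mathfrak D}$ for the means. The possible values are $k_0,\dots,b$, where $k_0=\max(0,2b-N)<b$. On this range
$$p(k):=\mathbb P[K_{\mathfrak B}=k]=\frac{\binom bk\binom{N-b}{b-k}}{\binom Nb}>0,\qquad \mu_{\mathfrak B}=\frac{b^2}{N}.$$

## The design and its properties

### Efficient design

> **Algorithm 1** Sequential block generation
>
> **Input:** $N,m,b$
>
> **for** $i=1$ **to** $m$: set $L_i=\emptyset$ and do the following $b$ times.
>
> - Among the elements outside $L_i$, find those lying in the fewest blocks so far.
> - Add one of them, chosen uniformly at random, to $L_i$.
>
> **Output:** $L_1,\dots,L_m$

Let $R_i$ be the set of least-used elements after $i$ blocks, so that $R_0=[N]$. Every element outside $R_i$ has been used exactly once more than those in $R_i$. Indeed, if this holds for $R=R_{i-1}$, then the next block is built in one of two ways, and both preserve the property.

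- If $|R|>b$, then $L_i$ is a uniform $b$-subset of $R$, and $R_i=R\setminus L_i$.
- If $|R|\le b$, then $L_i$ first takes all of $R$, which makes all counts equal. It then takes a uniform $(b-|R|)$-subset $F$ of $[N]\setminus R$, and $R_i=[N]\setminus F$.

From this description we read off three facts.

**(P1)** The sizes $|R_i|$ are not random, and the law of the process is invariant under permutations of $[N]$.

**(P2)** Given $L_1,\dots,L_{i-1}$, each of $L_i$ and $R_i$ is a uniform subset (first case) or a uniform superset (second case) of $R_{i-1}$, of a prescribed size.

**(P3)** Either $R_i\cap L_i=\emptyset$ or $R_i\cup L_i=[N]$. Hence $|R_i\cap L_i|$ is as small as the sizes of the two sets allow.

### Algorithm 1 is optimal on average

**Lemma 1 (Smallest average intersection).** *Every scheme has $\mathbb E K\ge\mu_{\mathfrak D}$. If $t$ is the remainder of $mb$ modulo $N$, then*
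$$\lambda:=\frac{\mu_{\mathfrak D}}{\mu_{\mathfrak B}}=\frac{mb-N}{mb-b}+\frac{t(N-t)}{m(m-1)b^2}.$$

*Proof.* We use the same double count as PXC. If element $e$ lies in $r_e$ blocks, then $\sum_e r_e=mb$ and
$$\sum_{i\ne j}|L_i\cap L_j|=\sum_e r_e^2-mb .$$
Among integers with a given sum, the sum of squares is smallest when any two differ by at most one. Algorithm 1 achieves this, so for it $\sum_e r_e^2=\big((mb)^2+t(N-t)\big)/N$. Subtract $mb$ and divide by $m(m-1)\mu_{\mathfrak B}$. □

### Algorithm 1 has smaller intersections than bagging

**Definition 1.** *Let $A$ be a fixed block. A random set $R\subseteq[N]$ of fixed size $s$* avoids *$A$ if there is a nonincreasing $f:\mathbb Z\to[0,\infty)$ such that $\mathbb P[R=S]=f(|S\cap A|)$ for every $s$-subset $S$ of $[N]$.*

**Lemma 2.** *Let $i<j$. In Algorithm 1, conditioned on $L_i=A$, the block $L_j$ avoids $A$.*

*Proof.* We first show that avoidance survives the deletion or insertion of a uniformly random element. Let $R$ have size $s$ and avoid $A$, with function $f$. Let $R'$ be the new set, let $S$ have the size of $R'$, and put $k=|S\cap A|$.

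After a deletion,
$$\mathbb P[R'=S]=\frac{(b-k)\,f(k+1)+(N-s+1-b+k)\,f(k)}{s}=:f'(k).$$
The two coefficients count the elements outside $S$ that do and do not lie in $A$. So $f'(k)$ is $c=(N-s+1)/s$ times a weighted average of $f(k)$ and $f(k+1)$. Hence $f'(k+1)\le c\,f(k+1)\le f'(k)$.

After an insertion,
$$\mathbb P[R'=S]=\frac{k\,f(k-1)+(s+1-k)\,f(k)}{N-s}=:f'(k).$$
This is $c=(s+1)/(N-s)$ times a weighted average of $f(k-1)$ and $f(k)$. Hence $f'(k+1)\le c\,f(k)\le f'(k)$.

In both cases the attainable values of $k$ form an interval, and we extend $f'$ by its end values. Thus $R'$ avoids $A$. By iteration, so does a uniform subset or superset of $R$ of any prescribed size.

Now condition on $L_i=A$. By (P1), the probability that $R_i$ equals a set $S$ of the right size depends only on $|S\cap A|$. By (P3), it vanishes unless $|S\cap A|$ has its least possible value. So $R_i$ avoids $A$. By (P2), the property passes in turn to $R_{i+1},\dots,R_{j-1}$, and then to $L_j$. □

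**Corollary 1 (Design versus bagging).** *Let $u:\{0,\dots,b\}\to\mathbb R$.*

*(a) If $u$ is nondecreasing and $u(k_0)<u(b)$, then $\mathbb E\,u(K_{\mathfrak D})<\mathbb E\,u(K_{\mathfrak B})$. In particular $\lambda<1$.*

*(b) If $u(0)=0$ and $u(k)/k$ is nondecreasing for $k\ge1$, then $\mathbb E\,u(K_{\mathfrak D})\le\lambda\,\mathbb E\,u(K_{\mathfrak B})$.*

*Proof.* Exactly $\binom Nb p(k)$ blocks meet a given block in $k$ elements. Average the functions $\binom Nb f$ of Lemma 2 over $A$ and over the pairs $i<j$. This gives
$$\mathbb P[K_{\mathfrak D}=k]=w(k)\,p(k)\quad\text{with } w \text{ nonincreasing}.$$
The first element placed in $L_2$ lies outside $L_1$, so the pair $(1,2)$ has $f(b)=0<f(k_0)$. Therefore $w(k_0)>w(b)$.

For weights $\nu(k)\ge0$, write $\nu[v]=\sum_k\nu(k)v(k)$. For nondecreasing $v$, expanding the products gives Chebyshev's sum inequality:
$$\nu[w]\,\nu[v]-\nu[1]\,\nu[wv]=\sum_{k<l}\nu(k)\nu(l)\big(w(k)-w(l)\big)\big(v(l)-v(k)\big)\ge0 .$$

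For (a), take $\nu=p$ and $v=u$. The left side is $\mathbb E\,u(K_{\mathfrak B})-\mathbb E\,u(K_{\mathfrak D})$, and the term $(k,l)=(k_0,b)$ is positive. The choice $u(k)=k$ gives $\lambda<1$.

For (b), take $\nu(k)=k\,p(k)$ and $v(k)=u(k)/k$ on $k\ge1$. The left side is $\mu_{\mathfrak D}\,\mathbb E\,u(K_{\mathfrak B})-\mu_{\mathfrak B}\,\mathbb E\,u(K_{\mathfrak D})$. □

Taking $u$ to be a step function in (a) gives $\mathbb P[K_{\mathfrak D}\le k]>\mathbb P[K_{\mathfrak B}\le k]$ for $k_0\le k<b$. This is the conclusion of Lemma 2 of PXC, for our design. For $k<k_0$ both sides are zero.

## Better than bagging

### The distance from ideal-bagging

Following PXC, let $g(k;x)=\mathbb E[\varphi(x;L)\varphi(x;L')]$, where $x$ is fixed and $L,L'$ are i.i.d. samples of size $b$ that share $k$ points and are otherwise independent. Put
$$h(k)=\mathbb E_x\big[g(k;x)-g(0;x)\big].$$

Expand the square in the definition of $\mathbb S$ and condition on the blocks. Each block indexes $b$ i.i.d. points, so
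$$\mathbb S=\mathbb E y^2-2\,\mathbb E[y\varphi(x;L)]+\frac1m\mathbb E\,\varphi(x;L)^2+\frac{m-1}m\,\mathbb E\,g(K;x).$$
Only the last term depends on the scheme, and ideal-bagging has $K=0$. Hence every scheme satisfies
$$\mathbb S-\mathbb S(\varphi_{\mathfrak I})=\frac{m-1}{m}\,\mathbb E\,h(K).\tag{1}$$

The following classical fact replaces both assumptions of PXC.

**Lemma 3 (Hoeffding 1948).** *We have $h(0)=0$, the function $h$ is nondecreasing, and $h(k)/k$ is nondecreasing for $k\ge 1$.*

*Proof.* Fix $x$, and regard $\psi=\varphi(x;\cdot)$ as a square-integrable symmetric function of $b$ independent points. Let $P_a$ average out the $a$-th point, and let $P_J=\prod_{a\in J}P_a$. These are commuting orthogonal projections. Given their shared points, two predictors are independent. So for any $J$ of size $b-k$,
$$g(k;x)=\|P_J\psi\|^2=\langle\psi,P_J\psi\rangle .$$
The first and second differences of $g(\cdot\,;x)$ therefore have the forms
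$$\langle\psi,(I-P_1)P_J\psi\rangle\ \ (1\notin J),\qquad \langle\psi,(I-P_1)(I-P_2)P_J\psi\rangle\ \ (1,2\notin J).$$
Both are nonnegative, because the operators in them are orthogonal projections. Thus $h$ is nondecreasing and convex. Since $h(0)=0$, the ratio $h(k)/k$ is nondecreasing. □

For a learner that uses independent random seeds on different blocks, (1) is unchanged. The proof of Lemma 3 then applies with $\psi$ averaged over the seed.

### Design-bagging closes a fixed fraction of the gap

**Theorem 1 (formally stated).** *For every learner and every $\mathcal D$, with $\lambda<1$ as in Lemma 1,*
$$\mathbb S(\varphi_{\mathfrak D})-\mathbb S(\varphi_{\mathfrak I})\le\lambda\,\big(\mathbb S(\varphi_{\mathfrak B})-\mathbb S(\varphi_{\mathfrak I})\big).$$
*No scheme satisfies this inequality for all learners and distributions with a smaller constant.*

*Proof.* By Lemma 3, Corollary 1(b) applies to $u=h$, and (1) gives the inequality.

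For optimality, let the learner output the mean of its training labels, and let the labels have variance $\sigma^2>0$. Then $h(k)=k\sigma^2/b^2$. By (1), the gap of any scheme is $\mathbb EK/\mu_{\mathfrak B}$ times that of bagging, and this ratio is at least $\lambda$ by Lemma 1. □

PXC assume noise stability and a gap $\mathbb S(\varphi_{\mathfrak B})-\mathbb S(\varphi_{\mathfrak I})\ge\delta>0$, and assert a factor $\lambda(\delta)<1$ that decreases in $\delta$. Our constant serves for every $\delta$. So does the strictly decreasing function $\lambda+(1-\lambda)/(1+\delta)$. For the parameters $N=500$, $m=20$, $b=125$ of their Figure 1, $\lambda=16/19$.

### Design-bagging is strictly better than bagging

The correlation assumption of PXC is that $g(k;x)$ increases with $k$ for every $x$. The increase must be read as strict, since a constant learner has the same error under all schemes. The assumption then implies $h(b)>0$. As $h(b)=\mathbb E_x\mathbf{Var}[\psi]$, this weaker condition says only that the prediction depends on the training data.

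**Theorem 2 (formally stated).** *If $h(b)>0$, and in particular under the correlation assumption, then*
$$\mathbb S(\varphi_{\mathfrak D})<\mathbb S(\varphi_{\mathfrak B}).$$
*If $h(b)=0$, every scheme has the error of ideal-bagging.*

*Proof.* By Lemma 3, $0\le h(k)\le h(b)$ for all $k$. If $h(b)=0$, apply (1). Otherwise (1) gives
$$\mathbb S(\varphi_{\mathfrak B})-\mathbb S(\varphi_{\mathfrak I})\ge\frac{m-1}m\,p(b)\,h(b)>0,$$
and Theorem 1 finishes the proof because $\lambda<1$. □

**Counter-example** Like the published proof of Theorem 2 in PXC, our proofs concern averaging. They cover classification when the fraction of votes is scored by squared error. They cannot extend to a hard majority vote, for either order of filling.

Let $N=m=3$ and $b=1$. Let the instances be uniform on $[0,1]$, with all labels $0$. Trained on an instance $x'$, the learner outputs the constant $1$ if $x'\le2/3$, and the constant $0$ otherwise. Then $g(0;x)=4/9<2/3=g(1;x)$, so the correlation assumption holds. Both greedy designs use three distinct points, and the majority errs with probability $20/27$. Bagging uses three distinct points with probability $2/9$. Otherwise a single point decides the vote, and the error probability is $18/27$. So bagging is strictly better here.

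## Conclusions and future work

When the greedy rule fills one block at a time, the least-used elements start out overlapping the last block as little as possible. Uniform deletions and insertions never reverse this bias. Together with Chebyshev's sum inequality and Hoeffding's lemma, this gives both theorems with the optimal constant.

Two questions remain. One is whether BGA in its original order admits a comparably short analysis. The other concerns the optimal bagging-like method, which PXC asked about. Theorem 1 identifies an optimal scheme for the worst case over learners. For a particular learner with strictly convex $h$, a balanced design with more nearly equal intersections can do better, and finding the best such design is a separate problem.

## References

Blom, G. 1976. Some properties of incomplete U-statistics. *Biometrika* 63(3):573–580.

Breiman, L. 1996. Bagging predictors. *Machine Learning* 24(2):123–140.

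Burroni, J.; Takatsu, K.; Domke, J.; and Sheldon, D. 2023. U-statistics for importance-weighted variational inference. arXiv:2302.13918.

Davison, A. C.; Hinkley, D. V.; and Schechtman, E. 1986. Efficient bootstrap simulation. *Biometrika* 73(3):555–566.

Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19(3):293–325.

Karlin, S. 1968. *Total Positivity*, volume I. Stanford University Press.

Lee, A. J. 1990. *U-Statistics: Theory and Practice*. Marcel Dekker.

Miglioli, C., and Awan, J. 2025. Incomplete U-statistics of equireplicate designs: Berry-Esseen bound and efficient construction. arXiv:2510.20755.

O'Connell, N. S., and Speiser, J. L. 2026. A theory of cross-validation variance. arXiv:2611.14463.

Papakonstantinou, P. A.; Xu, J.; and Cao, Z. 2014. Bagging by design (on the suboptimality of bagging). In *Proceedings of the 28th AAAI Conference on Artificial Intelligence*.

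Xu, T.; Zhu, R.; and Shao, X. 2022. On variance estimation of random forests with infinite-order U-statistics. arXiv:2202.09008.
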